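\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\En{\mathcal E}
\def\ind{\mathrm{ind}}
\DeclareMathOperator{\Cp}{Cap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title[Unsignalized intersections with dependent gaps]{The capacity of unsignalized intersections\\ with dependent gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the capacity of the minor road at an unsignalized intersection when the gaps on the major road form an arbitrary stationary ergodic sequence. The drivers on the minor road are drawn independently from a general population. They may differ in critical gap and merging time, any number of them may share a gap, and they may be impatient, meaning that their critical gaps decrease stochastically from attempt to attempt.
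First, we prove that dependence between the gaps can raise the capacity by at most a \emph{universal} factor, relative to independent gaps with the same distribution. The factor is at most $11$ in general, and at most $2$ for patient drivers with a common merging time. The constant $2$ is optimal for every continuous gap distribution that lets vehicles through, including the exponential one. No such bound holds for the loss of capacity.
Secondly, we show that for every gap sequence the mean throughput agrees, within a factor $2$, with a capacity in the sense of potential theory.
Thirdly, for drivers with a fixed personal critical gap and a common merging time, we give an exact capacity formula for every stationary ergodic major stream, and we determine the worst-case capacity for a given gap distribution.
\end{abstract}
\maketitle

\section{Introduction}\label{sect:intro}

At a priority intersection, a driver on the minor road waits until the major road offers a gap that is at least his \emph{critical gap}. The largest flow that the minor road can sustain in this way is its \emph{capacity}. Capacity formulas usually describe the major road by the distribution of a single gap, and treat successive gaps as independent. Real gaps are not independent: upstream signals, slow vehicles and changing traffic regimes all create patterns in the gap sequence.

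If all drivers have the same fixed critical gap and merging time, such patterns are irrelevant, since each gap serves a number of vehicles determined by its length. In mixed traffic this is no longer so. A truck at the stop line blocks the cars behind it, so that the value of a gap depends on the gaps that came before. This paper addresses the resulting question: \emph{given the distribution of the gaps, what can their order do to the capacity?}

Our starting point is the model of Abhishek, Boon and Mandjes \cite{ABM}, which combines driver profiles, impatience, and merging times that are shorter than the critical gaps. They analyze it for a Poisson major stream, assuming that the unused part of a critical gap can benefit only the next driver. They close by proposing the extension to platooned major traffic.

Platooning has mostly been studied one model at a time. Tanner \cite{tanner} represents platoons by the busy periods of a queue, and Catchpole and Plank \cite{CP} treat mixed traffic with independent gaps. Heidemann and Wegmann \cite{HW} unify much of this literature by means of alternating gaps and blocks, and Wu \cite{wu} builds on their framework. Dependence between successive gaps is modeled by Markov modulation in \cite{ABMN,ABN}. These works compute the capacity within a chosen family of arrival processes. As far as we know, no earlier result limits the effect of dependence on mixed traffic over all arrival processes.

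We assume only that the gaps are stationary and ergodic. The drivers are independent, and their critical gaps are stochastically nonincreasing in the attempt number. Gap reuse and the number of attempts are unrestricted. Write $C$ for the capacity, and $C_\ind$ for the capacity that the same drivers would have if the gaps were independent with the same distribution. Our contributions are as follows.
\begin{itemize}
\item First, $C\le 11\,C_\ind$. If the drivers are patient and have a common merging time, then
\[
C\le 2\,C_\ind
\]
(Theorem \ref{thm:main}). The latter case contains the three classical behaviors (constant, consistent and inconsistent critical gaps) and all their mixtures. For every continuous gap distribution that lets vehicles through, the ratio $C/C_\ind$ comes arbitrarily close to $2$, and also to $0$, as the drivers and the dependence vary (Theorem \ref{thm:sharp}).
\item Secondly, we prove a variational principle for every fixed gap sequence. The mean throughput lies between the reciprocal of a minimal energy and twice that number (Theorem \ref{thm:var}). This principle takes the place of the Markov structure of the major stream.
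\item Thirdly, for consistent drivers with a common merging time we give an exact formula for $C$ (Theorem \ref{thm:exact}), and we find the infimum of $C$ over all major streams with a given gap distribution (Theorem \ref{thm:sharp}).
\end{itemize}
We do not know the best constant for general drivers. Example 2 shows that it is larger than~$2$.

Several of our tools have relatives outside traffic theory. Estimates by a potential-theoretic capacity, exact up to a factor $2$, were proved by Lyons \cite{lyons} for percolation on trees, and by Benjamini, Pemantle and Peres \cite{BPP} for hitting probabilities of Markov chains. The upper bound in Theorem \ref{thm:var} follows the decomposition argument of \cite{BPP}. For deterministic drivers, the lower bound is a case of the Motzkin--Straus theorem \cite{MS}. Universal comparisons between dependent and independent variables with equal marginals are known in optimization as correlation gaps \cite{ADSY}; see also \cite{BPS} for crossing times. The use of monotonicity and subadditivity to define a maximal throughput goes back to the saturation rule \cite{BF}.

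Section \ref{sect:model} describes the model. In Section \ref{sect:thr} we show that the capacity exists and prove the variational principle. Section \ref{sect:cap} contains the comparison with independent gaps, the exact formula and the extremal streams. Two examples follow in Section \ref{sect:num}, and Section \ref{sect:disc} concludes.

\section{Model description}\label{sect:model}

Vehicles on the major road pass at times $a_j$, $j\in\mathbb Z$, with $a_0=0$, and are not affected by the minor road. We call the interval $(a_{j-1},a_j]$ \emph{gap $j$}. The gap lengths $H_j=a_j-a_{j-1}>0$ form a stationary ergodic sequence $H$, with marginal distribution function $G$ and finite mean $1/q$. We write $\P_H$ and $\E_H$ for probability and expectation given $H$.

The vehicles on the minor road are served in order of arrival. Their drivers are independent of each other and of $H$. Each driver has a \emph{profile} $r$, drawn from a distribution $\pi$ on an arbitrary measurable space. The profile determines, in a measurable way, a merging time $\Delta_r$ and the distributions of the critical gaps $T_{(1,r)},T_{(2,r)},\dots$ used in successive attempts. Given the profile, these critical gaps are independent.

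A driver who reaches the stop line at a time $s$ in gap $j$ makes his first attempt immediately, and is offered the \emph{lag} $a_j-s$. If needed, he makes attempt $i+1$ at time $a_{j+i-1}$, and is then offered $H_{j+i}$. An attempt succeeds if the offer is at least the critical gap. The driver departs $\Delta_r$ time units after his successful attempt, and at that moment the next driver in the queue reaches the stop line.

\begin{assumption}[Monotone impatience]\label{ass}
There is a $\delta>0$ such that $T_{(i,r)}\ge\Delta_r\ge\delta$ for all $i$ and $r$. Moreover, $T_{(i+1,r)}$ is stochastically smaller than or equal to $T_{(i,r)}$.
\end{assumption}

This assumption is in force throughout. It says that a merge fits in the accepted gap, and that waiting does not make a driver more demanding. It holds in the numerical examples of \cite{ABM}.

We call the drivers \emph{patient} if the distribution function $F_r$ of $T_{(i,r)}$ does not depend on $i$. In that case we put $F=\int F_r\,\pi({\rm d}r)$, $\bar F_r=1-F_r$ and $\bar F=1-F$. Patient drivers are \emph{consistent} if each $F_r$ is a point mass. A consistent driver thus draws one critical gap $T$ from $F$ and keeps it. The drivers have a \emph{common merging time} if $\Delta_r=\Delta$ for all $r$.

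\section{Throughput analysis}\label{sect:thr}

In this section we define the capacity, and we relate the throughput to a minimization problem.

\subsection{Preliminaries}

It is convenient to attach the randomness of a driver to the gaps instead of to his attempts. Give each driver independent uniform variables $U_j$, $j\in\mathbb Z$, and let $\tau_{i,r}$ be the quantile function of $T_{(i,r)}$. If his $i$-th attempt concerns gap $j$, he uses the critical gap $\tau_{i,r}(U_j)$. Different attempts concern different gaps, so this does not change the model. By Assumption \ref{ass}, $\tau_{i,r}(u)$ is nonincreasing in $i$.

Let $\phi(s)\in[s+\delta,\infty]$ be the departure time of the driver if he reaches the stop line at time $s$, and put $\phi(\infty)=\infty$. Then
\begin{equation}\label{eq:mono}
\phi(s)\le\phi(s')\qquad\text{for } s\le s'.
\end{equation}
Indeed, suppose that starting from $s'$ he succeeds in gap $j$. Starting from $s$, he either departs before gap $j$, or makes an attempt in gap $j$. That attempt takes place no later, has an attempt number that is no smaller, and uses the same $U_j$. Hence it succeeds. It is also clear that lowering the critical gaps lowers $\phi$.

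Given $H$, the maps $\phi_1,\phi_2,\dots$ of the successive drivers are i.i.d. In a saturated queue the drivers reach the stop line at the times
\[
S_0=0,\qquad S_k=\phi_k(S_{k-1}),\quad k\ge1 .
\]
Define a measure $\mu$ on $[0,\infty)$, and numbers $m_n$, by
\[
\mu(\cdot)=\sum_{k\ge0}\P_H(S_k\in\cdot),\qquad m_n=\mu[0,a_n]\le 1+a_n/\delta .
\]
Thus $m_n-1=\E_H D_n$, where $D_n$ is the number of departures in the first $n$ gaps. The next lemma identifies the capacity, both as the saturated throughput and as the largest arrival rate that can be passed on. We call $c$ the capacity per gap.

\begin{lemma}\label{lem:exist}
The limit
\begin{equation}\label{eq:c}
c=\lim_{n\to\infty}\frac{\E m_n}{n}=\inf_{n\ge1}\frac{\E m_n}{n}
\end{equation}
exists, and $k/S_k\to C:=qc$ in probability. If the vehicles on the minor road arrive at times $0\le t_1\le t_2\le\cdots$ with $k/t_k\to\lambda\in(0,\infty)$ almost surely, then their departure times $d_k$ satisfy $k/d_k\to\min\{\lambda,C\}$ in probability.
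\end{lemma}

\begin{proof}
Let $i\le n$, and condition on $H$ and on the process up to the first $S_k>a_i$. By \eqref{eq:mono}, the number of $S_k$ in $(a_i,a_n]$ is stochastically at most the number of points in $[a_i,a_n]$ of a saturated queue started at $a_i$. Hence $m_n$ is subadditive with respect to the shift of $H$. Kingman's theorem \cite{kingman} gives \eqref{eq:c}, and $m_n/n\to c$ in $L^1$.

Now fix $l$. By the same comparison, $D_{nl}$ is stochastically at most $Y_1+\dots+Y_n$. Here the $Y_i$ are independent given $H$, and $Y_i$ counts the points in $[a_{(i-1)l},a_{il}]$ of a saturated queue started at $a_{(i-1)l}$. The variables $Y_i-\E_HY_i$ are identically distributed integrable martingale differences, so their average tends to $0$ in $L^1$. Each $\E_HY_i$ is distributed as $m_l$. Since $D_n$ is nondecreasing, it follows that
\[
\limsup_{n\to\infty}\E(D_n/n-c)^+\le\E|m_l/l-c| .
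\]
Let $l\to\infty$. As $\E D_n/n\to c$, we obtain $D_n/n\to c$ in $L^1$. Together with $a_n/n\to1/q$, this gives $k/S_k\to C$ in probability.

For the last claim, the recursion $d_k=\phi_k(\max\{t_k,d_{k-1}\})$, with $d_0=0$, and \eqref{eq:mono} give
\[
d_k=\max_{l\le k}\ \phi_k\circ\dots\circ\phi_l(t_l)\ \ge\ \max\{t_k,S_k\}.
\]
It remains to bound $d_k$ from above when $C>0$. Fix an integer $L$. For $i=1,\dots,L$ put $l_i=\lfloor(i-1)k/L\rfloor+1$ and $j_i=\lceil q(i+1)k/(L\lambda)\rceil$. With probability tending to one, all terms of the maximum with $l_i\le l\le ik/L$ are at most $\phi_k\circ\dots\circ\phi_{l_i}(a_{j_i})$. By stationarity, this is $a_{j_i}$ plus a variable distributed as $S_{k-l_i+1}$. After division by $k$ it converges in probability to
\[
\frac{i+1}{L\lambda}+\Big(1-\frac{i-1}{L}\Big)\frac1C\ \le\ \max\Big\{\frac1\lambda,\frac1C\Big\}+\frac{2}{L\lambda}.
\]
Letting $L\to\infty$ completes the proof.
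\end{proof}

\subsection{A variational principle}

Fix the gap sequence. For $s\le t$ define
\[
K(s,t)=K(t,s)=\P_H(\phi(s)>t),
\]
the probability that a driver who reaches the stop line at time $s$ is still present at time $t$. This kernel involves only one driver, and no queue. The \emph{energy} of a finite measure $\nu$, and the associated capacity of an interval, are
\[
\En(\nu)=\iint K(s,s')\,\nu({\rm d}s)\,\nu({\rm d}s'),\qquad
\Cp[0,t]=\Big(\inf_\nu\En(\nu)\Big)^{-1},
\]
where the infimum is over the probability measures on $[0,t]$.

\begin{theorem}\label{thm:var}
Under Assumption \ref{ass}, for every gap sequence and every $t\ge0$,
\[
\Cp[0,t]\ \le\ \mu[0,t]\ \le\ 2\Cp[0,t].
\]
\end{theorem}

\begin{proof}
Every $x\ge0$ lies in exactly one interval $[S_k,S_{k+1})$, so $\int_{[0,x]}K(s,x)\,\mu({\rm d}s)=1$. Integrating over $x$ and using the symmetry of $K$, we find
\begin{equation}\label{eq:energy}
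\En(\mu|_I)\le2\mu(I)
\end{equation}
for every bounded interval $I$. Normalizing $\mu|_{[0,t]}$ gives the upper bound.

For the lower bound, fix a finite subset of $[0,t]$, and let $\nu$ minimize $\En$ among the probability measures on this set. Moving mass between two points of the support of $\nu$ cannot lower the energy. Therefore $\int K(s',x)\,\nu({\rm d}x)$ has the same value at all points $s'$ of the support, and this value is $\En(\nu)$.

Now let $s\ge0$ be arbitrary, and let $s'$ be the first point of the support in $[s,\infty)$. By \eqref{eq:mono},
\[
\E_H\,\nu[s,\phi(s))\le\E_H\,\nu[s',\phi(s'))=\int_{[s',\infty)}K(s',x)\,\nu({\rm d}x)\le\En(\nu).
\]
If there is no such $s'$, the left-hand side is zero. The intervals $[S_k,S_{k+1})$ with $S_k\le t$ cover $[0,t]$, so
\[
1=\int_{[0,t]}\E_H\,\nu[s,\phi(s))\,\mu({\rm d}s)\le\mu[0,t]\,\En(\nu).
\]
Since $\nu$ was a minimizer, this inequality holds for all finitely supported probability measures. For a general $\nu$, apply it to the empirical measure of $k$ independent samples from $\nu$. Its mean energy is $1/k+(1-1/k)\En(\nu)$, and we let $k\to\infty$.
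\end{proof}

The energy is linear in the driver population, whereas the throughput is not. To be precise, $\En=\int\En_r\,\pi({\rm d}r)$, where $\En_r$ is the energy for drivers of profile $r$. We can therefore treat one profile at a time. A first application concerns the customary estimate of the capacity of a mixed lane by a harmonic mean.

\begin{corollary}\label{cor}
Let $C_r$ be the capacity, for the same major stream, when all drivers have profile $r$. Then $C\le2\big(\int C_r^{-1}\,\pi({\rm d}r)\big)^{-1}$.
\end{corollary}

\begin{proof}
Let $m_{n,r}$ be $m_n$ for profile $r$. Theorem \ref{thm:var} gives $\En_r(\mu|_{[0,a_n]})\ge m_n^2/m_{n,r}$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $2\,\E m_n\ge(\E m_n)^2\int(\E m_{n,r})^{-1}\pi({\rm d}r)$. Now apply Fatou's lemma.
\end{proof}

\section{Capacity}\label{sect:cap}

We now turn to the effect of dependence. Recall that $C_\ind=qc_\ind$ is the capacity of the same drivers when the gaps are i.i.d.\ with distribution $G$.

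\subsection{The gain from dependence}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let the gaps be stationary and ergodic with finite mean, and let Assumption \ref{ass} hold.
\begin{itemize}
\item[(a)] If the drivers are patient and have a common merging time, then $C\le2\,C_\ind$.
\item[(b)] In general, $C\le11\,C_\ind$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof rests on Lemmas \ref{lem:patient} and \ref{lem:general} below. Part (b) follows from Lemma \ref{lem:general} and \eqref{eq:c}, by letting first $n\to\infty$ and then $k\to\infty$.

For (a) we may assume that $\P(H_1\ge\Delta)>0$, since otherwise $C=0$. Let every driver, at each attempt, replace his critical gap by $\Delta$ with probability $\varepsilon$. We mark the modified model by a superscript $\varepsilon$. It satisfies condition \eqref{eq:doeblin}, so taking expectations in Lemma \ref{lem:patient} gives $c^\varepsilon\le2c^\varepsilon_\ind$. By monotonicity, $c\le c^\varepsilon$.

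Only finitely many attempts are made up to time $a_n$. By dominated convergence, $\E m_n^\varepsilon\to\E m_n$ as $\varepsilon\downarrow0$, for each $n$ and each major stream. Apply this to independent gaps. The infimum in \eqref{eq:c} then yields $\limsup_{\varepsilon\downarrow0}c^\varepsilon_\ind\le c_\ind$, which proves (a).
\end{proof}

The first lemma bounds the throughput by a sum in which the order of the gaps no longer appears.

\begin{lemma}\label{lem:patient}
Suppose that the drivers are patient, have a common merging time $\Delta$, and satisfy
\begin{equation}\label{eq:doeblin}
\E\inf_rF_r(H_1)>0 .
\end{equation}
Then there are a constant $w_0$ and a function $w\ge0$ with $\E w(H_1)=c_\ind$, depending only on $G$ and the drivers, such that for every gap sequence and every $n$,
\[
m_n\le w_0+2\sum_{j=1}^nw(H_j).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one gap.} Suppose that the waiting driver accepts a gap of length $h$. Then at least $i+1$ vehicles use this gap with probability $v_i(h)=\prod_{l=1}^iF(h-l\Delta)$. For all $h>0$, define
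\begin{equation}\label{eq:g}
g(h)=\sum_{i\ge0}v_i(h),\qquad \kappa_r(h)=\sum_{i\ge0}v_i(h)\,\bar F_r\big(h-(i+1)\Delta\big).
\end{equation}
After an acceptance, $g(h)$ is the mean number of departures in the gap, and $\kappa_r(h)\pi({\rm d}r)$ is the distribution of the profile that is left waiting at its end. We have
\begin{equation}\label{eq:kappa}
1\le g(h)\le1+\frac h\Delta,\qquad \int\kappa_r(h)\,\pi({\rm d}r)=1,\qquad 0\le g(h)-\kappa_r(h)\le g(h)F_r(h).
\end{equation}
Let the profile waiting at the start of the gap have density $M$ with respect to $\pi$. Then the gap is accepted with probability $\eta=\int M_rF_r(h)\,\pi({\rm d}r)$. It produces $\eta g(h)$ departures on average, and the density at its end is
\begin{equation}\label{eq:update}
M^+_r=M_r\bar F_r(h)+\eta\,\kappa_r(h).
\end{equation}

\emph{Step 2: independent gaps.} For i.i.d.\ gaps the waiting profile is a Markov chain. Its transition kernel is bounded below by the measure $\E[\kappa_r(H_1)\inf_{r'}F_{r'}(H_1)]\,\pi({\rm d}r)$, which is nonzero by \eqref{eq:doeblin}. By Doeblin's theorem the chain converges in total variation to a stationary distribution. Let $\psi(h)$ be the stationary probability that a gap of length $h$ is accepted. The balance equation shows that the stationary distribution has a density $y$, with
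\begin{equation}\label{eq:balance}
y_r\,\E F_r(H_1)=\E[\psi(H_1)\kappa_r(H_1)],\qquad \psi(h)=\int y_rF_r(h)\,\pi({\rm d}r).
\end{equation}
This density is bounded, by \eqref{eq:doeblin} and \eqref{eq:kappa}. Moreover, $c_\ind=\E[\psi(H_1)g(H_1)]$. Put
\[
V(h)=g(h)-\int y_r\kappa_r(h)\,\pi({\rm d}r),\qquad w(h)=\psi(h)V(h)+\int y_r^2F_r(h)\,\pi({\rm d}r).
\]
By \eqref{eq:kappa}, $0\le V\le g\psi$. Multiplying \eqref{eq:balance} by $y_r$ and integrating gives $\E w(H_1)=\E[\psi(H_1)g(H_1)]=c_\ind$.

\emph{Step 3: an arbitrary sequence.} We follow the quantity
\[
\Phi(M)=\int(M_r-2y_r)^2\,\pi({\rm d}r)
\]
through one gap. We omit the arguments $h$ and $r$; all integrals are with respect to $\pi$, and we write $f=F_r(h)$. Since $\kappa\le g$, $\int\kappa=1$ and $\int M(1-f)=1-\eta$, equation \eqref{eq:update} gives
\begin{align*}
\int(M^+)^2&\le\int M^2(1-f)+2\eta(1-\eta)g+\eta^2g,\\
\int M^+y&=\int My(1-f)+\eta(g-V).
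\end{align*}
Consequently,
\begin{align*}
\Phi(M^+)-\Phi(M)&\le-2\eta g+(4\eta V-\eta^2g)+\int(4My-M^2)f\\
&\le-2\eta g+\frac{4V^2}{g}+4\int y^2f\ \le\ -2\eta g+4w .
\end{align*}
Sum this over the first $n$ gaps, starting from $M\equiv1$. The terms $\eta g$ add up to $m_n-1$, and $\Phi\ge0$. This proves the lemma with $w_0=1+\Phi(1)/2$.
\end{proof}

The argument above uses two facts: the waiting driver has no memory, and his profile does not affect the rest of a gap that he accepts. For general drivers both fail, and we use Theorem \ref{thm:var} instead. We cut $\mu$ into pieces along the gaps, resample the pieces independently, and show that the energy grows by a bounded factor. Primes refer to the stream with independent gaps.

\begin{lemma}\label{lem:general}
For all $n,k\ge1$,
\[
\frac{\E m_n-1}{n}\le\Big(11+\frac{9k}{2n}\Big)\frac{\E m'_k}{k}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: resampling.} Let $\gamma=(\E m_n-1)/n$ and $\bar\mu=\mu|_{(0,a_n]}$. Let $\mu_j$ be the restriction of $\mu$ to gap $j$, shifted to $(0,H_j]$. Take $J$ uniform on $\{1,\dots,n\}$ and independent of everything else. Let $(H'_j,\mu'_j)$, $j\ge1$, be independent copies of $(H_J,\mu_J)$. The $H'_j$ are then i.i.d.\ with distribution $G$.

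Placing $\mu'_j$ in gap $j$ of the new stream, for $j\le k$, we obtain a measure $\nu$ whose total mass $|\nu|$ has mean $k\gamma$. By Theorem \ref{thm:var}, $|\nu|^2\le m'_k\,\En'(\nu)$, and hence $(k\gamma)^2\le\E m'_k\cdot\E\En'(\nu)$. By \eqref{eq:energy}, $\E\En(\bar\mu)\le2n\gamma$. It therefore suffices to prove, for each profile $r$, that
\begin{equation}\label{eq:goal}
\frac1k\,\E\En'_r(\nu)\le\Big(\frac{11}2+\frac{9k}{4n}\Big)e,\qquad\text{where } e=\frac1n\,\E\En_r(\bar\mu).
\end{equation}

Fix $r$, assume that $e<\infty$, and consider one driver of this profile, with his variables $U_j$. Call two times $s\le t$ \emph{linked} if $\phi(s)>t$. Then $ne$ is the mean $\bar\mu\times\bar\mu$-mass of the linked pairs, taken in either order. Define
\begin{align*}
\mathcal B_j&=\{s\in(a_{j-1},a_j]:\ a_j-s<\tau_{1,r}(U_j)\},\\
\mathcal A_j&=\{s\in(a_{j-1},a_j]\setminus\mathcal B_j:\ s<a_{j-1}+\Delta_r\},\\
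I_j&=\inf\{i\ge1:\ H_j\ge\tau_{i+1,r}(U_j)\},
\end{align*}
and put $B_j=\mu(\mathcal B_j)$ and $A_j=\mu(\mathcal A_j)$. A driver who starts in $\mathcal B_j$ rejects his lag. He then accepts the first gap $j+i$, $i\ge1$, with $I_{j+i}\le i$. The corresponding triples $(A'_j,B'_j,I'_j)$ are independent copies of $(A_J,B_J,I_J)$. Put
\[
b=\E B_J,\qquad \alpha=\E A_J^2,\qquad N=\inf\{i\ge1: I'_i\le i\},\qquad x=\E\min\{N,k\}\in[1,k].
\]

\emph{Step 2: the energy after resampling.} Whether two points of gap $j$ are linked depends only on their positions in the gap, on $H_j$ and on $U_j$. Pairs within one gap therefore contribute at most $ke$ to $\E\En'_r(\nu)$.

Next let $s<t$ be linked, with $s$ in gap $j$ and $t$ in a later gap. Then $s\in\mathcal B'_j$, and $t$ lies in a rejected gap or in the first $\Delta_r$ time units of the accepted gap. A rejected gap $j+i$ is contained in $\mathcal B'_{j+i}$, because $\tau_{i+1,r}\le\tau_{1,r}$. Hence the $\nu$-mass of these points $t$ is at most
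\[
B'_{j+1}+\dots+B'_{j+\bar N}+A'_{j+\bar N},
\]
where $\bar N=\min\{k,\inf\{i\ge1:I'_{j+i}\le i\}\}$ is a stopping time with mean $x$. This expression is independent of $B'_j$. By Wald's identity, the terms $B'$ have total mean $xb$, and
\[
(\E A'_{j+\bar N})^2\le\E\sum_{i=1}^{\bar N}(A'_{j+i})^2=x\alpha .
\]
We conclude that
\begin{equation}\label{eq:after}
\frac1k\,\E\En'_r(\nu)\le e+2xb^2+2b\sqrt{x\alpha}\le e+\tfrac94xb^2+4\alpha .
\end{equation}

\emph{Step 3: the energy before resampling.} In the original stream, define
\[
j_0=1,\qquad j_{l+1}=\inf\{j>j_l:\ I_j\le j-j_l\},\qquad R=\#\{l\ge1: j_l\le n\}.
\]
For $l=0,\dots,R$, let $\mathcal C_l$ be the union of the $\mathcal B_j$ with $j_l\le j<j_{l+1}$ and $j\le n$. A driver who starts in $\mathcal C_l$ accepts no gap before gap $j_{l+1}$. Thus any two points of $\mathcal C_l$ are linked. The same is true of each $\mathcal A_j$, and all these sets are disjoint. Applying the Cauchy--Schwarz inequality twice, we get
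\begin{equation}\label{eq:before}
ne\ge n\alpha+\E\,\frac{(B_1+\dots+B_n)^2}{R+1}\ge n\alpha+\frac{n^2b^2}{\E R+1}.
\end{equation}

To bound $\E R$, consider the convex function $\Theta(z)=\E(z-I_1)^+$. For integer $z\ge1$ we have $\Theta(z)=\sum_{i<z}\P(I_1\le i)$. Each $I'_i$ is distributed as $I_1$, so Jensen's inequality gives
\[
\Theta(x)\le\E\,\Theta(\min\{N,k\})\le\sum_{i=1}^k\P(N\ge i)\,\P(I_1\le i)=\P(N\le k)\le1 .
\]
On the other hand, $I_{j_1}+\dots+I_{j_R}\le n$ by construction. Hence $Rx\le n+\sum_{j=1}^n(x-I_j)^+$, and $\E R\le2n/x$. Now \eqref{eq:before} yields $xb^2\le(2+k/n)(e-\alpha)$. Substituting this in \eqref{eq:after} proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
Under Poisson traffic the capacity can be zero when very large critical gaps are too frequent \cite{ABMN}. By Theorem \ref{thm:main}, no rearrangement of the gaps repairs this. If $C_\ind=0$, then $C=0$ for every stationary ergodic stream with the same gap distribution.
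\end{remark}

\subsection{An exact formula for consistent drivers}

In the rest of this section the drivers are consistent, they have a common merging time $\Delta$, and $\P(H_1\ge\Delta)>0$.

Gap $j$ offers $\lfloor H_j/\Delta\rfloor$ \emph{slots}, with lags $H_j,H_j-\Delta,H_j-2\Delta,\dots$. List the slots of all gaps in order of time, and denote their lags by $L_t$, $t\in\mathbb Z$. A consistent driver who rejects a slot would also reject the later slots of the same gap. The saturated queue thus has a simple description: slot $t$ is used if and only if the driver at the stop line has $T\le L_t$.

For a finite string $\sigma$ of lags, let $Z(\sigma)$ be the mean number of drivers who reach the stop line when $\sigma$ is offered to a new queue. This is one more than the mean number of departures. Lemma \ref{lem:rec} below computes it explicitly. A slot with lag $L$ changes the number $k$ of departures to $k+1_{\{T_{k+1}\le L\}}$, where $T_{k+1}$ belongs to the next driver. This is nondecreasing in $k$, so deleting slots never increases the number of departures.

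Let $Z_t^-$ be the value of $Z$ for the longest string immediately before slot $t$ in which all lags are $\le L_t$. Let $Z_t^+$ be its value for the longest string immediately after slot $t$ in which all lags are $<L_t$. For an infinite string we take the increasing limit over its finite parts, and we put $0\cdot\infty=0$.

\begin{theorem}\label{thm:exact}
For consistent drivers with a common merging time, and every stationary ergodic major stream,
\[
C=q\,\E\lfloor H_1/\Delta\rfloor-q\,\E\sum_{t\text{ in gap }1}\bar F(L_t)\,Z_t^-Z_t^+ .
\]
\end{theorem}

\begin{proof}
We have $m_n=Z(\sigma)$, where $\sigma$ consists of the slots of gaps $1,\dots,n$. Write \eqref{eq:rec} as
\[
Z(\sigma)-1=\big(Z(\sigma_1)-1\big)+\big(Z(\sigma_2)-1\big)+1-\bar F(\ell)Z(\sigma_1)Z(\sigma_2).
\]
Apply this repeatedly, always splitting at the last maximal lag. When slot $t$ is the splitting point, its string is delimited on the left by a lag $>L_t$ and on the right by a lag $\ge L_t$, or by the ends of $\sigma$. Hence
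\[
m_n-1=\sum_{t\text{ in }\sigma}\big(1-\bar F(L_t)Z^-_{t,n}Z^+_{t,n}\big),
\]
where $Z^\pm_{t,n}$ are defined as $Z_t^\pm$, with the strings cut off at the ends of $\sigma$.

By stationarity, the mean of the subtracted terms that belong to gap $j$ depends only on the pair $(j-1,n-j)$. It is nondecreasing in both arguments. By monotone convergence it tends to the second expectation in the theorem when both arguments tend to infinity. Dividing by $n$ and using \eqref{eq:c} gives the result.
\end{proof}

\begin{lemma}\label{lem:rec}
The empty string has $Z=1$. If $\sigma=(\sigma_1,\ell,\sigma_2)$, where $\ell$ is a maximal lag of $\sigma$, then
\begin{equation}\label{eq:rec}
Z(\sigma)=Z(\sigma_1)+Z(\sigma_2)-\bar F(\ell)\,Z(\sigma_1)Z(\sigma_2).
\end{equation}
\end{lemma}

\begin{proof}
The number of drivers who reach the stop line during $\sigma_1$ is a bounded stopping time with mean $Z(\sigma_1)$. By Wald's identity, the mean number of them with $T>\ell$ is $\bar F(\ell)Z(\sigma_1)$. Only the last one can have $T>\ell$, so this is the probability that the slot $\ell$ is rejected. In that case nobody else moves during $\sigma$. Otherwise the slot is used, and a new driver faces $\sigma_2$. Thus $Z(\sigma)=Z(\sigma_1)+(1-\bar F(\ell)Z(\sigma_1))Z(\sigma_2)$.
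\end{proof}

\begin{remark}
Equation \eqref{eq:rec} says that $1-\bar F(\ell)Z$ is multiplicative over the two parts. This is the recursion for percolation on a tree, cf.\ \cite{lyons}; here the tree is obtained by splitting at maxima. It gives the exact mean throughput of any recorded gap sequence, using one evaluation per slot and no model of the major stream.
\end{remark}

\subsection{Extremal major streams}

We finally show that Theorem \ref{thm:main}(a) is sharp and has no counterpart for losses. The function $g$ was defined in \eqref{eq:g}.

\begin{theorem}\label{thm:sharp}
Consider consistent drivers with a common merging time $\Delta$, and stationary ergodic streams with a given gap distribution $G$.
\begin{itemize}
\item[(a)] Let $T^*\le\infty$ be the essential supremum of the critical gap. The infimum of $C$ over these streams is $q\,\E[g(H_1)1_{\{H_1\ge T^*\}}]$.
\item[(b)] Let $G$ be continuous with $G(\Delta)<1$. Over these streams, and over the populations with finitely many profiles and $C_\ind>0$, the ratio $C/C_\ind$ has supremum $2$ and infimum $0$.
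\end{itemize}
\end{theorem}

\begin{proof}
(a) A gap of length $h\ge T^*$ is accepted by every driver, and yields $g(h)$ departures on average. This gives the lower bound.

Conversely, let each gap repeat its predecessor with probability $1-\varepsilon$, and otherwise be drawn anew from $G$. This stream is ergodic. It consists of runs that start at rate $\varepsilon$ per gap and have mean length $1/\varepsilon$. In a run of gaps of length $h<T^*$, departures stop at the first driver with $T>h$. Their mean number is thus at most $1/\bar F(h)$, and also at most $h/(\varepsilon\Delta)$. These runs contribute at most
\[
\E\big[\min\{\varepsilon/\bar F(H_1),\,H_1/\Delta\}\,1_{\{H_1<T^*\}}\big]
\]
to $c$, and this tends to zero with $\varepsilon$.

(b) \emph{The stream and the drivers.} We space the large gaps evenly, at every scale. Let $\xi$ be a uniformly distributed $2$-adic integer, and let $\epsilon_0(j),\epsilon_1(j),\dots$ be the binary digits of $\xi+j$. The variables $W_j=\sum_i\epsilon_i(j)2^{-i-1}$ are uniform on $(0,1)$. They form a stationary ergodic sequence, the von Neumann--Kakutani odometer. Put
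\[
H_j=G^{-1}(1-W_j),\qquad x_k=G^{-1}(1-2^{-k}).
\]
Almost surely, $H_j\ge x_k$ if and only if $2^k$ divides $\xi+j$. Such gaps therefore recur with period $2^k$.

Fix $k_0\ge1$ with $x_{k_0}\ge\Delta$. For integers $l\ge k_0$ and $Q\ge1$, let $T$ take the values $\Delta,x_{l+1},\dots,x_{l+Q}$, with
\[
\P(T\ge x_k)=2^{-k},\qquad l<k\le l+Q .
\]

\emph{Independent gaps.} Condition \eqref{eq:doeblin} holds, so we may use \eqref{eq:balance}. We identify a profile with its critical gap. By \eqref{eq:g}, $\kappa_x(h)\ge g(h)-(h-x)^+/\Delta$. Hence, for $l<k\le l+Q$,
\[
2^{-k}y_{x_k}\ge c_\ind-\theta_l,\qquad\text{where }\theta_l=\E(H_1-x_l)^+/\Delta .
\]
Since $\P(T=x_k)\ge2^{-k-1}$ and $\int y\,{\rm d}\pi=1$, we obtain
\begin{equation}\label{eq:indupper}
c_\ind\le2/Q+\theta_l .
\end{equation}
Note that $\theta_l\to0$ as $l\to\infty$.

\emph{Evenly spaced gaps.} Delete all slots except the first slot of each gap with $H_j\ge x_{k_0}$. This can only lower the throughput. Round the remaining lags down to the set $\{x_{k_0},\dots,x_{l+Q}\}$, which changes no decision. Let $\sigma_k$ be the string between two consecutive slots with lag at least $x_k$. Then $\sigma_{k_0}$ is empty and $\sigma_{k+1}=(\sigma_k,x_k,\sigma_k)$. By Lemma \ref{lem:rec}, the numbers $z_k=2^{-k}Z(\sigma_k)$ satisfy
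\[
z_{k_0}=2^{-k_0},\qquad z_{k+1}=z_k-2^{k-1}\bar F(x_k)\,z_k^2 .
\]
Slots with lag $x_{l+Q}$ are always used, so $c\ge z_{l+Q}$.

For $k<l$ the coefficient of $z_k^2$ is $2^{k-l-2}$. These coefficients sum to less than $1/4$, and $z_k\le1$, so $z_l\ge2^{-k_0-1}$. For $l\le k<l+Q$ the coefficient is $1/4$. The map $z\mapsto z-z^2/4$ is increasing on $[0,1]$. Therefore $c\ge\zeta_Q$, where
\[
\zeta_0=2^{-k_0-1},\qquad\zeta_{i+1}=\zeta_i-\zeta_i^2/4 .
\]
This sequence does not depend on $l$. It decreases to zero, and $1/\zeta_{i+1}-1/\zeta_i=1/(4-\zeta_i)\to1/4$. Hence $Q\zeta_Q\to4$.

Together with \eqref{eq:indupper}, this gives $C/C_\ind\ge\zeta_Q/(2/Q+\theta_l)$. Let $l\to\infty$ and then $Q\to\infty$. In view of Theorem \ref{thm:main}(a), the supremum equals $2$.

For the infimum, keep $Q$ fixed. Theorem \ref{thm:main}(a) gives $c_\ind\ge\zeta_Q/2$ for all $l$. The infimum in part (a) is at most $q\,\E[(1+H_1/\Delta)1_{\{H_1\ge x_l\}}]$, which tends to zero as $l\to\infty$.
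\end{proof}

\begin{remark}
If $G$ is concentrated on $(\Delta,2\Delta)$, each gap offers one slot. Consistent drivers with critical gap $x$ then have capacity $q\,\P(H_1\ge x)$, and $C_\ind$ is the harmonic mean of these capacities. So the constant $2$ in Corollary \ref{cor} is optimal as well.
\end{remark}

\section{Numerical results}\label{sect:num}

The first example shows the size of the effects for ordinary traffic. The second shows that patience is needed in Theorem \ref{thm:main}(a). All numbers are evaluations of exact formulas.

\subsection{Example 1} The gaps are exponentially distributed with rate $q$. The drivers are consistent, with $\Delta=4$ seconds. Cars (90\%) have a critical gap of $5$ seconds, and trucks (10\%) one of $9$ seconds.

Call a gap \emph{long} if it lasts at least $9$ seconds, and \emph{medium} if its length lies in $[5,9)$. Let $X$ be the number of medium gaps between a typical long gap and the next one. Whatever the dependence, $\E X=e^{4q}-1$.

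Slots with a lag of at least $9$ seconds are always used. The last such slot of a long gap is followed by $X+1$ slots that only cars can take. On average $\sum_{i=1}^{X+1}0.9^i$ of these are used. Therefore, with $q$ in vehicles per second,
\[
C=qe^{-9q}\Big(\frac1{1-e^{-4q}}+9\big(1-\E\,0.9^{X+1}\big)\Big).
\]
For Poisson traffic, $X$ is geometric. By convexity, $C$ is largest when $X$ takes only the two integer values next to its mean. The infimum follows from Theorem \ref{thm:sharp}(a).

\begin{table}[ht]
\[
\begin{array}{|l|c|c|c|c|}
\hline
 & q=250 & q=500 & q=750 & q=1000\\
\hline
\text{Best order} & 707 & 551 & 425 & 325\\
\text{Poisson} & 706 & 545 & 414 & 309\\
\text{Worst order (infimum)} & 672 & 465 & 307 & 196\\
\hline
\end{array}
\]
\caption{Range of the capacity in Example 1 over all stationary ergodic streams with exponential gaps. Flows and capacities are in veh/h.}\label{tab}
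\end{table}

Table \ref{tab} shows a marked asymmetry. At $1000$ veh/h the order of the gaps can add $5\%$ to the capacity, but it can take away $36\%$. The gain is far from the factor $2$, which the proof of Theorem \ref{thm:sharp} approaches by using many profiles.

\subsection{Example 2} Let $\Delta=1$. The major stream is periodic, with a uniformly distributed phase. A period consists of one gap of length $3/2$, then $11$ gaps of length $1$, and then $108$ gaps of length $1/2$. Three quarters of the drivers have critical gap $1$. The others have critical gap $2$ in their first $109$ attempts, and $3/2$ afterwards.

Each gap serves at most one vehicle. The gap of length $3/2$ is used in every period after the first, because any waiting driver has by then failed at least $109$ times. The mean number of departures per period is thus $\sum_{i=0}^{11}(3/4)^i$.

With independent gaps, a driver of the first kind needs $10$ gaps on average. A driver of the second kind needs $108+120=228$. Hence
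\[
\frac{C}{C_\ind}=\frac{4\big(1-(3/4)^{12}\big)}{120}\Big(\frac34\cdot10+\frac14\cdot228\Big)>2.08 .
\]

\section{Discussion and concluding remarks}\label{sect:disc}

We have studied gap acceptance with independent, heterogeneous and monotonically impatient drivers under an arbitrary stationary ergodic major stream. The gap distribution alone determines the best possible capacity up to a universal factor, because independent gaps already achieve a fixed fraction of it. For patient drivers with a common merging time this fraction is one half, and it cannot be improved. Clustering of similar gaps, on the other hand, can remove almost all of the capacity. A formula based on independent gaps can therefore underestimate the capacity only by a bounded factor, but it can overestimate it by any factor.

Some questions remain open. The best constant in Theorem \ref{thm:main}(b) lies between $2.08$ and $11$. We do not know whether the constant $2$ holds for patient drivers whose merging times depend on their profiles. Finally, Lemma \ref{lem:exist} identifies $C$ as a threshold for rates, and says nothing about stationary queue lengths or delays. It would be interesting to know whether the energy of Section \ref{sect:thr} also controls these quantities.

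\end{document}
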